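# How Much Is Disagreement Worth? Optimal Heterogeneity Bounds for LLM Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teams of language models can be selected by their pairwise Jensen–Shannon divergence, so it matters what this signal guarantees. Teng et al. (2026) proved that, for $k$ members with mean divergence $J$ and ridge coefficient $\beta$, Stacking gains at most $T=2\ln2\,(k-1)J/\beta$ over a classifier trained on the mean prediction. We determine the optimal bound in terms of $T$ for every team size and every number $L$ of choices. It is strictly below $\min\{(1-1/L)^2T,\ln L\}$. A one-variable formula gives it exactly for $L=2$ and within a factor of five for all $L$. For fixed $\beta$, we show that the worst-case gain has order $\min\{kJ/\beta,\ln(1+k/\beta),\ln L\}$, with absolute constants. We also extend their accuracy guarantees for fixed aggregators to exact intervals for all $k\ge2$ and $L\ge3$, and tighten them in the original setting of three members and four choices.

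## 1. Introduction

A team of large language models (LLMs) is useful when its members supply different information. One practical design profiles the candidates on development data and favors teams that are both accurate and heterogeneous. Such a design raises a quantitative question: given the measured heterogeneity, how much can a team gain?

Teng et al. (2026) give two answers. For a learned combiner, their Theorem C.9 bounds the value of member-specific information by a linear function of the Jensen–Shannon divergence (JSD). For fixed aggregators, their Propositions 3.1 and 3.2 turn quality, shared errors and JSD into an accuracy guarantee. The first answer leaves a gap in **sharpness**: with their parameters $k=3$ and $\beta=0.003$ on four choices, it exceeds the trivial bound $\ln4$ once the JSD passes $0.0015$ bits. The second leaves a gap in **scope**, since it assumes three members, four choices and a margin condition.

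We address both gaps by solving the underlying extremal problems. For Stacking, we shrink the residual of the mean classifier to obtain a one-parameter family of dual certificates. We then prove that this family is optimal in the worst case. The reason is that suitable examples force a mean classifier to use only a temperature and a bias. For fixed aggregators, we describe the moments of all possible error patterns. We make three contributions.

❶ **Optimal Stacking Bound:** Theorem 3.1, our main result, replaces the JSD bound of Theorem C.9 by the best possible function of $T$, $k$ and $L$.

❷ **Dependence on Regularization:** Theorem 3.2 determines the worst-case gain up to absolute constants in $J$, $\beta$, $k$ and $L$ simultaneously.

❸ **Exact Accuracy Intervals:** Propositions 3.3 and 3.4 give the exact range of team error. For disjoint teams, they yield a necessary and sufficient condition for the profiles to guarantee an improvement.

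## 2. Related Work

### 2.1. Ensemble Diversity and Team Selection

Loss decompositions relate an ensemble to its average member (Krogh and Vedelsby, 1994; Wood et al., 2023), while second-order inequalities control majority votes (Masegosa et al., 2020; Theisen et al., 2023). Recent work on LLMs studies information-based selection (Turkmen et al., 2026) and the limits of pairwise correlation as a predictor of co-failure (Chen, 2026). Linear programming bounds from low-order moments are classical for counts of events and for binary juries (Boros and Prékopa, 1989; Zaigraev and Kaniovski, 2012). We apply that method to patterns of wrong answers. The closest work is Teng et al. (2026), from which we take the setting, the comparison class and the identity that recovers wrong-answer collisions from JSD. We know of no later improvement of their bounds.

### 2.2. Dual Certificates and Temperature Scaling

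Safe screening uses rescaled residuals as dual feasible points (El Ghaoui et al., 2010; Ndiaye et al., 2017), and duality gaps have been used to control the effect of adding features (Hanada et al., 2023). Mattei and Loureiro (2026) show that temperature scaling is the only linear scaler that preserves hard predictions. Our proof uses residual rescaling, a variant of that rigidity statement, and the separation argument of Fan et al. (1957). Our contribution is to evaluate the resulting certificate and prove that it gives the exact worst-case gain.

## 3. Methodology

### 3.1. Preliminaries

A team $S$ has $k\ge2$ members, and the label $Y$ lies in $[L]=\{1,\dots,L\}$ with $L\ge2$. Member $i$ reports a random probability vector $p_i$ on $[L]$. An *instance* is a joint law of $(p_1,\dots,p_k,Y)$ under which every label has positive probability.

Write $\bar p=k^{-1}\sum_ip_i$, and let $\mathbf e_y$ be the $y$th basis vector. JSD is measured in bits. Entropy $H$, binary entropy $H_2$ and binary relative entropy $\mathrm{kl}$ are measured in nats. Norms are Euclidean or Frobenius.

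### 3.2. Profiling Signals

Let $q_i$ be the accuracy of member $i$. For a pair $i,j$, let $D_{ij}$ be the probability that both are wrong, and let $K_{ij}$ be the probability that both choose the same wrong answer. Put $J_{ij}=\mathbb E\,\mathrm{JSD}(p_i,p_j)$. The averages over unordered pairs are $D_S$, $K_S$ and $J_S$. The mean member error is $e_S=1-k^{-1}\sum_iq_i$.

### 3.3. Aggregation

Choice-Soft ranks answers by $\sum_ip_i(y)$, and the product of experts (PoE) ranks them by $\prod_ip_i(y)$. We count a tie with the true answer as an error.

Let $\ell(z,y)=\ln\sum_je^{z_j}-z_y$ and $\beta>0$. Stacking and its restriction to the mean prediction have optimal values

$$F=\inf_{W_1,\dots,W_k,w}\ \mathbb E\,\ell\Big(\sum_iW_i^\top p_i+w,Y\Big)+\frac\beta2\sum_i\|W_i\|^2,\tag{1}$$

$$G=\inf_{M,w}\ \mathbb E\,\ell(M^\top\bar p+w,Y)+\frac\beta{2k}\|M\|^2.\tag{2}$$

Here $W_i,M\in\mathbb R^{L\times L}$ and $w\in\mathbb R^L$. The gain is $\Delta_S=G-F\ge0$.

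The infimum in (2) is attained. Let $\pi_0$ be the softmax output of a minimizer, and set $\delta\phi=[p_1-\bar p;\dots;p_k-\bar p]$ and $\Gamma=\mathbb E[\delta\phi\,(\mathbf e_Y-\pi_0)^\top]$. The upper bounds in Theorem C.9 of Teng et al. (2026) are

$$\Delta_S\le\frac{\|\Gamma\|^2}{2\beta}\le T_S:=\frac{2\ln2\,(k-1)}{\beta}J_S.\tag{3}$$

### 3.4. Theoretical Insights for Stacking

**The optimal bound.** For $T>0$, a unit vector $v\in\mathbb R^L$, a number $\lambda\in[0,1]$, a probability vector $\pi$ and a label $y$, define

$$\Lambda_{\lambda,v}(\pi,y)=H(\pi)-H\big(\lambda\pi+(1-\lambda)\mathbf e_y\big)+\frac{\lambda^2T}2\langle v,\mathbf e_y-\pi\rangle^2.\tag{4}$$

The optimal bound and its one-variable approximation are

$$\Psi_L(T)=\sup_{\|v\|=1}\ \inf_{\lambda\in[0,1],\,w\in\mathbb R^L}\ \max_{\pi,y}\big\{\Lambda_{\lambda,v}(\pi,y)-\langle w,\mathbf e_y-\pi\rangle\big\},\tag{5}$$

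$$\psi_L(T)=\min_{0\le\alpha\le1}\big\{\mathrm{kl}(\alpha\,\|\,1-1/L)+T\alpha^2\big\}.\tag{6}$$

**Theorem 3.1 (Exact worst-case gain of Stacking).** *Let $k,L\ge2$ and $T>0$.*

*(i) Taking the supremum over all instances and all $\beta>0$,*
$$\sup\{\Delta_S:T_S\le T\}=\Psi_L(T).$$

*(ii) The optimal bound satisfies*
$$\tfrac15\psi_L(T)\le\Psi_L(T)\le\psi_L(T)<\min\{(1-1/L)^2\,T,\ \ln L\}.$$

*(iii) We have $\Psi_2(T)=\psi_2(T)$ and $\lim_{L\to\infty}\Psi_L(T)=T$.*

*Remark 1 (Size of the improvement).* The JSD bound in (3) improves by a factor greater than $4$ for two choices and greater than $16/9$ for four choices. The factor is unbounded as $T$ grows. At $T=1$, taking $\alpha=1/3$ and $\alpha=1/2$ in (6) gives $\psi_2(1)<0.17$ and $\psi_4(1)<0.40$. The earlier bound is approached only as $L\to\infty$.

**Fixed regularization.** Our extremal instances for Theorem 3.1 have $\beta\to0$. When $\beta$ is prescribed, a further limit on the gain appears.

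**Theorem 3.2 (Optimal order in all parameters).** *There is an absolute constant $c_0>0$ with the following property. For $k,L\ge2$, $\beta>0$ and $J\in(0,1]$, put*
$$\Theta=\min\{kJ/\beta,\ \ln(1+k/\beta),\ \ln L\}.$$
*Then, taking the supremum over instances,*
$$c_0\,\Theta\le\sup\{\Delta_S:J_S\le J\}\le2\,\Theta.$$

*Remark 2 (Large label sets).* Even with arbitrarily many labels, the gain grows at most logarithmically in $1/\beta$. The JSD bound in (3) grows linearly.

### 3.5. Theoretical Insights for Fixed Aggregators

**A general template model.** Let $L\ge3$ and $m=L-1$. List the true answer first. Correct and incorrect members report the positive probability vectors

$$(a_0,u,\dots,u)\quad\text{and}\quad(a,b,c,\dots,c),\qquad a_0>u,\quad b>\max\{a,c\},\tag{7}$$

respectively, where $b$ sits on the member's chosen wrong answer. The joint law of the choices is unrestricted. Teng et al. (2026) treat $k=3$, $L=4$ and $a_0=a>(2b+u)/3$.

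Let $h$ be the JSD between a correct and an incorrect template. Let $d>0$ be the JSD between two different incorrect templates. Separating these two kinds of disagreement, as they do, gives

$$J_{ij}=h\,(2-q_i-q_j-2D_{ij})+d\,(D_{ij}-K_{ij}).\tag{8}$$

Thus the profile $(e_S,D_S,J_S)$ determines $K_S$.

A *pattern* $n=(n_1,\dots,n_m)$ counts the members choosing each wrong answer. With $N=\sum_rn_r$ and $C=\sum_rn_r^2$,

$$\mathbb EN=ke_S,\qquad\mathbb EN^2=ke_S+k(k-1)D_S,\qquad\mathbb EC=ke_S+k(k-1)K_S.\tag{9}$$

We say that the aggregator is in the *unanimous regime* if it fails exactly on the permutations of $n^\star=(k,0,\dots,0)$. Write $k=j_0m+\rho$ with $0\le\rho<m$, and let $\mathcal F$ consist of the functions

$$\begin{aligned}
&\text{(a)}\ \ (N-j)(N-j-1),&&0\le j\le k-2,\\
&\text{(b)}\ \ \textstyle\sum_r(n_r-j)(n_r-j-1),&&0\le j\le j_0,\\
&\text{(c)}\ \ mC-N^2,\\
&\text{(d)}\ \ mC-N^2-\tfrac{m-\rho}{k}N(N-j_0m),
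\end{aligned}\tag{10}$$

where $j$ is an integer. Each is affine in $(N,N^2,C)$, so (9) gives its expectation.

**Proposition 3.3 (Exact error interval for every team size).** *Under (7), fix Choice-Soft or PoE and a feasible profile $(e_S,D_S,J_S)$. The attainable error probabilities form an interval $[R_S^-,R_S^+]$. Each endpoint is the value of a linear program with four equations and at most $4(k+1)$ nonnegative variables. In the unanimous regime,*

$$R_S^-=\max\Big\{0,\ \frac k2K_S+\frac{k-2}2D_S-(k-2)e_S\Big\},\qquad R_S^+=\min_{\varphi\in\mathcal F}\frac{\mathbb E\varphi}{\varphi(n^\star)}.\tag{11}$$

*Both aggregators are in this regime if $a_0=a$ and $ka>(k-1)b+u$.*

**Using individual pairs.** Averaging over pairs discards information that profiling has already collected. For three members, put $B_{ij}=D_{ij}-K_{ij}$. With $\{i,j,l\}=\{1,2,3\}$, define

$$\tau_-=\max_i\,(D_{ij}+D_{il}-1+q_i),\qquad x_*=\min\Big\{\min_i\,(B_{ij}+B_{il}),\ \tfrac12(B_{12}+B_{13}+B_{23})\Big\}.$$

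**Proposition 3.4 (Exact interval from the full profile).** *Let $k=3$ and $L\ge4$, in the unanimous regime of (7). Given feasible values of all $q_i$, $D_{ij}$ and $J_{ij}$, the attainable error probabilities are exactly*

$$\big[\max\{0,\tau_--x_*\},\ \ \min\{K_{12},K_{13},K_{23},\,1-3e_S+3D_S\}\big].\tag{12}$$

**Corollary 3.5 (Gains over a baseline).** *Let $[R_S^-,R_S^+]$ and $[R_Q^-,R_Q^+]$ be the intervals from either proposition for a team $S$ and a baseline team $S_Q$. Then*
$$\operatorname{Acc}(S)-\operatorname{Acc}(S_Q)\ge R_Q^--R_S^+.$$
*If the teams are disjoint, their two profiles guarantee a strict improvement if and only if $R_Q^->R_S^+$.*

*Remark 3 (Comparison with the earlier guarantees).* Function (b) with $j=0$ gives the bound $K_S$ of Teng et al. (2026). For $k=3$ and $L=4$, (11) recovers their Lemma C.3, so Corollary 3.5 implies their Proposition 3.2. For any $k$ in the unanimous regime, function (c) gives error at most $e_S/k$ whenever $K_S\le D_S/m$.

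Interval (12) can be strictly smaller in their own setting. Suppose members 1 and 2 coincide, and member 3 errs on the same examples with a different answer. Their interval is $[0,e_S/3]$, whereas (12) is $\{0\}$.

## 4. Conclusion

We determined the largest gain that pairwise JSD permits for regularized Stacking, together with its order at every fixed level of regularization. For fixed aggregators in the template model, we obtained the exact accuracy range implied by a profile. Two questions remain: a simpler expression for $\Psi_L$ when $L\ge3$, and an exact comparison of teams that share members.

## A. Notations

| Notation | Definition |
|---|---|
| $\phi$ | Concatenated features $[p_1;\dots;p_k]$ |
| $V$ | $\mathbb E\lVert\delta\phi\rVert^2=k^{-1}\sum_{i<j}\mathbb E\lVert p_i-p_j\rVert^2$ |
| $\sigma$ | Error of uniform guessing, $1-1/L$ |
| $E$ | Vectors in $\mathbb R^L$ whose coordinates sum to zero |
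| $\mathbf d$ | The unit vector $(\mathbf e_1-\mathbf e_2)/\sqrt2$ |

## B. Theoretical Analysis and Proofs

### B.1. Dual Certificates and Divergence Estimates

Gibbs' inequality states that, for every probability vector $\pi$,

$$\ell(z,y)\ge H(\pi)-\langle z,\mathbf e_y-\pi\rangle,\tag{13}$$

with equality for $\pi=\operatorname{softmax}(z)$.

**Lemma B.1 (Dual bounds).** *Let $\pi$ be a random probability vector, possibly depending on $Y$, such that $r=\mathbf e_Y-\pi$ has mean zero. Then*

$$F\ge\mathbb EH(\pi)-\frac{\|\mathbb E\phi r^\top\|^2}{2\beta},\qquad G\ge\mathbb EH(\pi)-\frac{k\|\mathbb E\bar pr^\top\|^2}{2\beta}.\tag{14}$$

*The choice $\pi=\pi_0$ is admissible and gives equality in the second bound.*

*Proof.* Apply (13) inside (1) and (2). The bias disappears because $\mathbb Er=0$. Minimizing the remaining quadratics gives (14). At a minimizer of (2), stationarity says that $\mathbb Er=0$ and $M=(k/\beta)\mathbb E\bar pr^\top$ for $r=\mathbf e_Y-\pi_0$. Both steps are then equalities. ∎

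Cauchy–Schwarz, applied to each coordinate of a bounded random vector $x$, gives

$$\|\mathbb Exr^\top\|^2\le\mathbb E\|x\|^2\cdot\max_{\|v\|=1}\mathbb E\langle v,r\rangle^2.\tag{15}$$

**Lemma B.2 (JSD and feature energy).** *We always have $V\le\beta T_S$. If the members differ only in coordinates where all of them are at least $p_*>0$, then $\beta T_S\le V/(2p_*)$.*

*Proof.* By definition, $\beta T_S=(4\ln2/k)\sum_{i<j}J_{ij}$. As in Teng et al. (2026), Pinsker's inequality gives
$$\ln2\cdot\mathrm{JSD}(p,q)\ge\|p-q\|_1^2/8\ge\|p-q\|^2/4,$$
where the last step uses $p-q\in E$. For the second claim, $(x\ln x)''\le1/p_*$ on $[p_*,1]$. Hence $\ln2\cdot\mathrm{JSD}(p_i,p_j)\le\|p_i-p_j\|^2/(8p_*)$. Sum both estimates over pairs. ∎

**Missing labels.** Our lower-bound constructions may give some labels probability zero. To repair this, mix in mass $\epsilon$ of examples with identical members and a uniform label. Then $J_S$ does not increase and $G_\epsilon\ge(1-\epsilon)G$. Evaluating (1) at fixed parameters gives $\limsup_{\epsilon\to0}F_\epsilon\le F$. Such constructions therefore give valid lower bounds on both suprema.

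### B.2. The Exact Worst-Case Gain

*Proof of Theorem 3.1.*

*Step 1: shrink the residual.* Suppose $T_S\le T$, and put $r=\mathbf e_Y-\pi_0$. The vector $\pi_\lambda=\lambda\pi_0+(1-\lambda)\mathbf e_Y$ has residual $\lambda r$. Since the blocks of $\delta\phi$ sum to zero,
$$\|\mathbb E\phi r^\top\|^2=k\|\mathbb E\bar pr^\top\|^2+\|\Gamma\|^2.$$
Apply Lemma B.1 to $F$ with $\pi_\lambda$ and to $G$ with $\pi_0$. Subtract, and drop the nonpositive term $-(1-\lambda^2)k\|\mathbb E\bar pr^\top\|^2/(2\beta)$. This gives

$$\Delta_S\le\mathbb E[H(\pi_0)-H(\pi_\lambda)]+\frac{\lambda^2\|\Gamma\|^2}{2\beta}\qquad(0\le\lambda\le1).\tag{16}$$

The case $\lambda=1$ is the first inequality in (3).

Let the unit vector $v$ maximize $\mathbb E\langle v,r\rangle^2$. By (15) and Lemma B.2, the right side of (16) is at most $\mathbb E\Lambda_{\lambda,v}(\pi_0,Y)$. Subtracting $\langle w,r\rangle$ does not change this expectation. Bound the expectation by the maximum and minimize over $(\lambda,w)$. We obtain $\Delta_S\le\Psi_L(T)$.

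*Step 2: prove $\Psi_L\le\psi_L$.* The objective in (6) is strictly convex. Its derivative tends to $-\infty$ at $0$ and is positive at $\sigma$, so its minimizer $\alpha$ lies in $(0,\sigma)$. Comparing with the values at $0$ and $\sigma$ proves the strict inequality in (ii). Stationarity and concavity of the logarithm give

$$2T\alpha^2=\alpha\ln\Big(1+\frac{\sigma-\alpha}{\alpha(1-\sigma)}\Big)\le\ln\Big(1+\frac{\sigma-\alpha}{1-\sigma}\Big)=\ln\frac{1-\alpha}{1-\sigma}.\tag{17}$$

Take $\lambda=\alpha/\sigma$ and $w=0$ in (5). Fix $(\pi,y)$ and let $x=1-\pi(y)$. By continuity we may assume $0<x<1$. The two distributions in (4) have the same conditional law outside $y$, and its entropy is at most $\ln(L-1)$. Also $\|\mathbf e_y-\pi\|^2\le2x^2$. Using $\mathrm{kl}(x\|\sigma)=\ln L-H_2(x)-x\ln(L-1)$, we get
$$\Lambda_{\lambda,v}(\pi,y)\le\Phi(x):=\mathrm{kl}(\lambda x\|\sigma)-\mathrm{kl}(x\|\sigma)+T\lambda^2x^2.$$
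By the choice of $\lambda$, we have $\Phi(\sigma)=\psi_L(T)$ and $\Phi'(\sigma)=0$. Moreover,
$$\Phi''(x)=2T\lambda^2-\omega(x),\qquad\omega(x)=\frac{1-\lambda}{x(1-x)(1-\lambda x)}.$$
With $x_t=t\sigma+(1-t)x$, Taylor's formula reads

$$\Phi(x)-\Phi(\sigma)=(x-\sigma)^2\Big(T\lambda^2-\int_0^1t\,\omega(x_t)\,dt\Big).\tag{18}$$

We claim that $x_t(1-x_t)\le\sigma(1-t\sigma)$. For $x_t\le\sigma$, this follows from $x_t\ge t\sigma$. For $x_t\ge\sigma\ge1/2$, the left side is at most $\sigma(1-\sigma)$. Since also $1-\lambda x_t\le1-t\alpha$,
$$\omega(x_t)\ge\frac{g(t)}{\sigma^2},\qquad g(t)=\frac{\sigma-\alpha}{(1-t\sigma)(1-t\alpha)}=\frac\sigma{1-t\sigma}-\frac\alpha{1-t\alpha}.$$
The function $g$ is increasing, so $\int_0^1t\,g\ge\frac12\int_0^1g$. By (17),
$$\int_0^1t\,\omega(x_t)\,dt\ge\frac1{2\sigma^2}\ln\frac{1-\alpha}{1-\sigma}\ge T\lambda^2.$$
Thus (18) is nonpositive, and $\Psi_L(T)\le\psi_L(T)$.

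*Step 3: estimate $\Psi_L$ from below.* Take $v=\mathbf d$. If a law of $(\pi,y)$ satisfies $\mathbb E(\mathbf e_y-\pi)=0$, then the maximum in (5) is at least $\mathbb E\Lambda_{\lambda,v}$ for every $w$. The following laws, and all their mixtures, have this property.

1. Both $y$ and $\pi$ are uniform on $[L]$. Then $\mathbb E\Lambda_{\lambda,v}\ge\mathrm{kl}(\lambda\sigma\|\sigma)$. By the entropy bound for a mixture, this is at least $(1-\lambda)\ln L-H_2(\lambda)$.
2. The label $y$ is uniform on $\{1,2\}$ and $\pi=(\mathbf e_1+\mathbf e_2)/2$. Then $\mathbb E\Lambda_{\lambda,v}=\mathrm{kl}(\lambda/2\,\|\,1/2)+T\lambda^2/4$.
3. The label $y$ is uniform on $\{1,2\}$ and $\pi=\mathbf e_{3-y}$. Then $\mathbb E\Lambda_{\lambda,v}=T\lambda^2-H_2(\lambda)$.

The second law gives $\Psi_2\ge\psi_2$. Mixing the first two with weights $1/5$ and $4/5$ gives at least $\frac15[\mathrm{kl}(\lambda\sigma\|\sigma)+T\lambda^2]\ge\frac15\psi_L(T)$.

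Now mix the first and third with weights $\eta$ and $1-\eta$, and put $\epsilon=1-\lambda$. The expectation is at least
$$(1-\eta)T+\epsilon(\eta\ln L-2T)-H_2(\epsilon)\ge(1-\eta)T-\ln(1+e^{2T}L^{-\eta}).$$
Let $L\to\infty$ and then $\eta\to0$. Together with Step 2, this proves (ii) and (iii).

*Step 4: find a hard example for each mean classifier.* It remains to prove the lower bound in (i). Fix $0<\gamma<\Psi_L(T)$, and choose $v$ for which the infimum in (5) exceeds $\gamma$.

An *atom* is a triple $\xi=(y,z,s)\in[L]\times E\times\mathbb R$. For a linear map $A:E\to E$ and $w\in E$, define
$$f_\xi(A,w)=\ell(Az+w,y)-\ell(z+sv,y)-\frac{s^2}{2T}.$$
This function is continuous and convex in $(A,w)$. We claim that every $(A,w)$ admits an atom with $f_\xi(A,w)>\gamma$.

Suppose instead that $f_\xi(A,w)\le\gamma$ for all atoms. Take $s=0$, replace $z$ by $tz$, divide by $t$, and let $t\to\infty$. Then
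$$\max_j(Az)_j-(Az)_y\le\max_jz_j-z_y\qquad\text{for all }z,y.$$
Apply this to $z^{(j)}=\mathbf 1/L-\mathbf e_j$. Every $y\ne j$ must be a maximal coordinate of $Az^{(j)}\in E$. Hence $Az^{(j)}=\lambda_jz^{(j)}$ with $\lambda_j\ge0$. Taking $y=j$ gives $\lambda_j\le1$. Since $\sum_jz^{(j)}=0$, we have $\sum_j\lambda_jz^{(j)}=0$, so the $\lambda_j$ are equal. The vectors $z^{(j)}$ span $E$, and therefore $A=\lambda I$ for some $\lambda\in[0,1]$.

By the choice of $v$, there is a pair $(\pi,y)$ whose residual $r=\mathbf e_y-\pi$ satisfies $\Lambda_{\lambda,v}(\pi,y)-\langle w,r\rangle>\gamma$. By continuity, we may take $\pi$ strictly positive.

If $\lambda=0$, then (13) gives $\ell(w,y)>\gamma$. Taking $s=0$ and $\ell(z,y)$ small enough contradicts the supposition.

If $\lambda>0$, put $\pi'=\lambda\pi+(1-\lambda)\mathbf e_y$ and $s=\lambda T\langle v,r\rangle$. Choose $z\in E$ with $\operatorname{softmax}(z+sv)=\pi'$. By (13),
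$$\ell(\lambda z+w,y)\ge H(\pi)-\langle\lambda z+w,r\rangle,\qquad\ell(z+sv,y)=H(\pi')-\lambda\langle z+sv,r\rangle.$$
On subtraction the terms containing $z$ cancel. We get $f_\xi(A,w)\ge\Lambda_{\lambda,v}(\pi,y)-\langle w,r\rangle>\gamma$, again a contradiction. This proves the claim.

*Step 5: combine the atoms into one distribution.* The closed sets $\{f_\xi\le\gamma\}$ have empty intersection. Consider the finitely many atoms with $s=0$ and $z\in\{0,z^{(1)},\dots,z^{(L)}\}$. Their sets have bounded intersection, because an upper bound on $\ell(x,y)$ for every $y$ bounds $x\in E$. By compactness, there are atoms $\xi_1,\dots,\xi_n$ with $\max_jf_{\xi_j}>\gamma$ everywhere.

Consider the vectors in $\mathbb R^n$ that dominate $(f_{\xi_j}(A,w))_j$ coordinatewise for some $(A,w)$. They form a convex, upward closed set that omits $\gamma\mathbf 1$. A hyperplane weakly separating this set from $\gamma\mathbf 1$ has a nonzero nonnegative normal. Normalizing it gives a finitely supported random atom $(Y,Z,s)$ with

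$$\mathbb E\ell(AZ+w,Y)\ge\gamma+\mathbb E\ell(Z+sv,Y)+\frac{\mathbb Es^2}{2T}\qquad\text{for all }A,w.\tag{19}$$

We have $\mathbb Es^2>0$, since otherwise $A=I$ and $w=0$ would give $\gamma\le0$.

*Step 6: realize the distribution by a team.* Fix $\eta\in(0,1)$. Choose a strictly positive probability vector $p^\circ$ whose first two coordinates exceed $(1-\eta)/2$. Choose numbers $\zeta_i$ with $\sum_i\zeta_i=0$ and $\sum_i\zeta_i^2=1$. Set
$$\kappa=\sqrt{(1-\eta)T/\mathbb Es^2},\qquad p_i=p^\circ+\beta^{1/4}Z+\kappa\sqrt\beta\,s\,\zeta_i\,\mathbf d.$$
For small $\beta$, these are probability vectors whose first two coordinates exceed $(1-\eta)/2$. They differ only in those coordinates, and $V=(1-\eta)\beta T$. Lemma B.2 gives $T_S\le T$.

The mean $\bar p$ is affine in $Z$, and $\ell$ is unchanged by a common shift of the logits. Hence $G$ is at least the right side of (19). In (1), take
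$$W_i=\frac{\beta^{-1/4}}kI+\frac{\zeta_i}{\kappa\sqrt\beta}\,\mathbf dv^\top,\qquad w=-\beta^{-1/4}p^\circ.$$
The logits are $Z+sv$, and the penalty is $L\sqrt\beta/(2k)+1/(2\kappa^2)$. Therefore
$$\Delta_S\ge\gamma-\frac{L\sqrt\beta}{2k}-\frac{\eta\,\mathbb Es^2}{2(1-\eta)T}.$$
Let $\beta\to0$, then $\eta\to0$, and finally $\gamma\uparrow\Psi_L(T)$. ∎

### B.3. Fixed Regularization

*Proof of Theorem 3.2.* Write $B=k/\beta$ and $t=kJ/\beta$.

*Step 1: the upper bound.* Inequality (3) gives $\Delta_S\le2t$, and $\Delta_S\le G\le H(Y)\le\ln L$. We claim that, for every integer $n\ge1$,

$$\Delta_S\le\ln n+\frac B{2n}.\tag{20}$$

We may assume $n\le L$. Order the labels by decreasing probability, so that each $y\ge n$ has probability at most $1/n$. If $Y<n$, let $\pi=\mathbf e_Y$. Otherwise let $\pi$ be the law of $Y$ conditional on $Y\ge n$. The residual $r$ has mean zero, and
$$\mathbb EH(\pi)=H(Y\mid\min\{Y,n\})\ge H(Y)-\ln n.$$
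For a unit vector $v$, we have $\mathbb E\langle v,r\rangle^2\le\sum_{y\ge n}\mathbb P(Y=y)v_y^2\le1/n$. Since $\|\phi\|^2\le k$, equations (14) and (15) give $F\ge H(Y)-\ln n-B/(2n)$. This proves (20).

If $B\le2$, take $n=1$ to get $B/2\le\ln(1+B)$. Otherwise take $n=\lceil B/2\rceil$ to get at most $\ln(1+B)+1\le2\ln(1+B)$.

*Step 2: encode a scalar in the member differences.* Let $s\in[-1,1]$ be random, and prescribe a random mean $\bar p$ with $\bar p(1),\bar p(2)\ge1/4$. Choose $\zeta_i\in\{0,\pm1\}$ with sum zero and $k'=\sum_i\zeta_i^2\ge k/2$. Put
$$\epsilon=\sqrt J/8,\qquad p_i=\bar p+s\epsilon\zeta_i(\mathbf e_1-\mathbf e_2).$$
Then $V\le kJ/32$. Lemma B.2 with $p_*=1/8$ gives $\beta T_S\le kJ/8$, so $J_S\le J$.

Starting from $W_i=M/k$, add $g\zeta_i(\mathbf e_1-\mathbf e_2)\mathbf e_1^\top/(2\epsilon k')$ to each $W_i$, where $g\in\mathbb R$. This adds $gs$ to the first logit. It increases the penalty by $\beta g^2/(4\epsilon^2k')\le32g^2/t$.

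*Step 3: small gains.* Let $Y$ be uniform on $\{1,2\}$ and $\bar p=(\mathbf e_1+\mathbf e_2)/2$. Put $s=1$ if $Y=1$ and $s=-1$ otherwise. Then $G=\ln2$. Send the unused biases to $-\infty$ and use $\ln(1+e^{-g})\le\ln2-g/2+g^2/8$. This gives

$$\Delta_S\ge\max_g\Big\{\frac g2-\frac{g^2}8-\frac{32g^2}t\Big\}=\frac t{2t+512}\ge\frac{\min\{t,1\}}{514}.\tag{21}$$

*Step 4: large gains.* Let $2\le n\le L-2$. Let $U$ be uniform on $\{3,\dots,n+2\}$, and put $\nu=\mathbb E\,\mathbf e_U$. Independently, let $s$ be uniform on $\{0,1\}$. Define
$$\bar p=\tfrac14(\mathbf e_1+\mathbf e_2)+\tfrac12\nu+\tfrac{1+s}4(\mathbf e_U-\nu),\qquad Y=\begin{cases}U,&s=0,\\1,&s=1.\end{cases}$$

To bound $G$, take $\pi=(\mathbf e_1+\nu)/2$ when $s=0$ and $\pi=(\mathbf e_1+\mathbf e_U)/2$ when $s=1$. The respective residuals are
$$(\mathbf e_U-\nu)+\tfrac12(\nu-\mathbf e_1)\qquad\text{and}\qquad-\tfrac12(\mathbf e_U-\nu)-\tfrac12(\nu-\mathbf e_1).$$
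Thus $\mathbb Er=0$ and $\mathbb E\bar pr^\top=\frac12(\frac14-\frac12\cdot\frac12)\operatorname{Cov}(\mathbf e_U)=0$. Lemma B.1 gives $G\ge\mathbb EH(\pi)=\ln2+\frac14\ln n$.

To bound $F$, use the logits $z_1=3s\ln n$ and $z_j=4\bar p(j)\ln n$ for $3\le j\le n+2$. Send all other biases to $-\infty$. The true label leads each of its $n$ remaining competitors by at least $\ln n$, so the loss is at most $\ln2$. By Step 2, the penalty is at most $(8n/B+288/t)\ln^2n$. Hence

$$\Delta_S\ge\ln n\,\Big(\frac14-\frac{8n\ln n}B-\frac{288\ln n}t\Big).\tag{22}$$

If $\Theta<5000$, then (21) gives a gain of at least $\Theta/(514\cdot5000)$. Otherwise take $n=\lfloor e^{\Theta/5000}\rfloor\ge2$. We have $L\ge e^\Theta$, $B\ge e^\Theta-1$ and $t\ge\Theta$. Consequently $n\le L-2$, and each subtracted term in (22) is at most $1/16$. Since $\ln n\ge\Theta/10000$, the gain is at least $\Theta/80000$. ∎

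### B.4. Error Intervals for Fixed Aggregators

Call a pattern *balanced* if its entries differ by at most one, and *concentrated* if at most one entry is nonzero. For fixed $N$, these patterns respectively minimize and maximize $C$. Every law on patterns is realized by some team under (7).

*Proof of Proposition 3.3.*

*Step 1: the failure rule.* Let $\chi(x)=x$ for Choice-Soft and $\chi(x)=\ln x$ for PoE. Wrong answer $r$ ties or beats the truth exactly when
$$n_r\chi(b)+(N-n_r)\chi(c)+(k-N)\chi(u)\ge N\chi(a)+(k-N)\chi(a_0).$$
The left side increases with $n_r$. Let $t_N$ be the least nonnegative integer value of $n_r$ satisfying the inequality. Failure then means $\max_rn_r\ge t_N$.

Suppose $a_0=a$ and $ka>(k-1)b+u$. Then $c<u<b$. A wrong answer that is not chosen unanimously has total probability at most $(k-1)b+u<ka$. By the AM–GM inequality, its product is below $a^k$. A unanimous wrong answer wins because $b>a$. This proves the last assertion of the proposition.

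*Step 2: the linear program.* Fix $N$. If all patterns with this $N$ have the same outcome, keep a balanced and a concentrated pattern. Otherwise $\lceil N/m\rceil<t_N\le N$, so balanced patterns succeed and concentrated patterns fail. In that case, keep these two and also the following two.

- Keep the pattern with one entry $t_N$ and the others balanced. It minimizes $C$ among failures, because moving a unit from an entry above $t_N$ to a smallest entry lowers $C$ and preserves failure.
- Keep the pattern with as many entries $t_N-1$ as possible and at most one further nonzero entry. It maximizes $C$ among successes, because moving a unit from a positive entry to one at least as large raises $C$.

Every pattern can be replaced by a mixture of kept patterns with the same $N$, the same outcome and the same mean of $C$. It therefore suffices to optimize the failure mass over at most $4(k+1)$ patterns, subject to normalization and (9). Mixtures attain all intermediate values.

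*Step 3: the feasible moments.* Functions (a) and (b) are nonnegative on integer patterns. Also $mC-N^2\ge i(m-i)$ for $i=N\bmod m$, with equality on balanced patterns. This shows that (c) is nonnegative, and that (d) is nonnegative for $N\le j_0m$. For $N=j_0m+i\le k$, use $(m-\rho)N/k\le m-i$. Direct substitution shows that every function in $\mathcal F$ is positive at $n^\star$.

Let $\Pi=\operatorname{conv}\{(N,N^2):N=0,\dots,k\}$. We claim that $x=(x_1,x_2,x_3)$ equals $\mathbb E(N,N^2,C)$ for some law exactly when three conditions hold:

- $(x_1,x_2)\in\Pi$;
- $x_3\le x_2$;
- the affine functions (b), (c) and (d) are nonnegative at $x$.

Necessity follows from the preceding inequalities and $C\le N^2$. For sufficiency, cut $\Pi$ along the chords joining consecutive terms of $0,m,\dots,j_0m,k$, and along the chord from $0$ to $j_0m$. Each piece has one of three vertex sets: the integers in $[jm,\min\{(j+1)m,k\}]$, the multiples of $m$, or $\{0,j_0m,k\}$. On balanced patterns with $N$ in these sets, (b), (c) and (d) respectively vanish.

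Hence some law on balanced patterns has first two moments $(x_1,x_2)$ and makes one of these functions vanish. The coefficient of $C$ in that function is positive, so this law has $\mathbb EC\le x_3$. Concentrated patterns with the same law of $N$ have $\mathbb EC=x_2\ge x_3$. A mixture of the two laws proves the claim.

*Step 4: the upper endpoint.* From now on assume the unanimous regime, and let $f$ be the minimum in (11). Markov's inequality shows that the error is at most $f$. If $f=1$, then $K_S=1$ and the error is one.

Suppose $f<1$. Let $x$ be the given moment vector, and put $x'=(x-f\,(k,k^2,k^2))/(1-f)$. Every function in $\mathcal F$ is nonnegative at $x'$, by the definition of $f$. The remaining constraints of Step 3 are
$$(N-k+1)(N-k)\ge0,\qquad N(k-N)\ge0,\qquad N^2-C\ge0,$$
read as affine inequalities in the moments. Their left sides vanish at $n^\star$, so they also hold at $x'$. Thus some law has moments $x'$. Mixing it with mass $f$ at $n^\star$ gives moments $x$ and error at least $f$, hence exactly $f$.

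*Step 5: the lower endpoint.* Every pattern satisfies
$$\mathbf 1\{\text{failure}\}\ge\frac{N(N-k+1)}k-\frac{N^2-C}{2(k-1)}.$$
Indeed, the right side is nonpositive for $N<k$. For $N=k$, a non-unanimous pattern has $N^2-C\ge2(k-1)$. Taking expectations bounds the error below by $\tau-\delta$, where
$$\tau=(k-1)D_S-(k-2)e_S,\qquad\delta=\tfrac k2(D_S-K_S).$$
This gives the lower bound in (11). We now attain it.

If $\tau>0$, then $(x_1,x_2)$ lies in the triangle of $\Pi$ with vertices $0,k-1,k$, with weight $\tau$ on $k$. Use concentrated patterns, and move mass $\min\{\tau,\delta\}$ from $n^\star$ to $(k-1,1,0,\dots,0)$. When $\delta\le\tau$, the resulting law has moments $x$ and error $\tau-\delta$. When $\delta>\tau$, it has error zero and $\mathbb EC\ge x_3$.

If $\tau\le0$, then $(x_1,x_2)$ is realized with $N\le k-1$. Concentrated patterns again give error zero and $\mathbb EC\ge x_3$.

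In the last two cases, mix with the balanced law from Step 3. That law never fails, so a suitable mixture has moments $x$ and error zero. ∎

*Proof of Proposition 3.4.* By (8), the data determine each $K_{ij}$. Let $\tau=\mathbb P(N=3)$ and $\tau_+=1-3e_S+3D_S$. Inclusion–exclusion determines the law of the set of wrong members:
$$\mathbb P(\{i,j\})=D_{ij}-\tau,\qquad\mathbb P(\{i\})=1-q_i-D_{ij}-D_{il}+\tau,\qquad\mathbb P(\emptyset)=\tau_+-\tau.$$
These numbers are nonnegative exactly when $\tau$ lies in $I=[\tau_-,\min\{\tau_+,D_{12},D_{13},D_{23}\}]$. This interval is nonempty by feasibility.

Let $f\ge0$ be the error probability and put $x=\tau-f$. Let $z_{ij}$ be the probability that all three members are wrong and only $i,j$ agree. The remaining constraints are
$$z_{ij}\ge0,\qquad0\le K_{ij}-f-z_{ij}\le D_{ij}-\tau,\qquad\sum_{i<j}z_{ij}\le x.$$
They are also sufficient, since at least three wrong answers are available. For $\tau\in I$, they can be met exactly when $f\le\min_{i<j}K_{ij}$ and
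$$\sum_{i<j}\max\{0,x-B_{ij}\}\le x.$$
Writing the left side as a maximum over subsets of the three pairs shows that this inequality is equivalent to $0\le x\le x_*$. Hence $f\in[0,\min_{i<j}K_{ij}]$ is attainable exactly when $[f,f+x_*]$ meets $I$. Since $K_{ij}\le D_{ij}$, this condition is (12). ∎

*Proof of Corollary 3.5.* The accuracy difference is the baseline's error minus the team's error, which proves the inequality. For disjoint teams, take laws attaining $R_Q^-$ and $R_S^+$ and couple them independently given $Y$. This preserves both profiles and gives equality. ∎

## C. Limitations

Theorems 3.1 and 3.2 concern the optimal regularized cross-entropy under one distribution, and do not bound test accuracy. For $L\ge3$, the exact value (5) is a finite-dimensional variational formula that we have not evaluated in closed form. At fixed $\beta$, our bounds match only up to constants, which we have not optimized.

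The results for fixed aggregators rely on the templates (7), and their closed forms require the unanimous regime. For teams that share members, the condition in Corollary 3.5 is sufficient, but we do not claim that it is necessary. We report no experiments.
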